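# The smallest simultaneous confidence bands for quantile curves of nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a simultaneous confidence band for the quantile curves of a locally stationary time series can be. The curves are restricted through their $s$th derivatives, which covers Hölder, monotone and convex classes, and several quantile levels may be treated jointly. Among all bands with uniformly valid coverage there is, asymptotically, a smallest one in the sense of inclusion. A single data-driven band attains it at every smooth curve and every noise process in the model. This band is obtained by reflecting the noise about an oversmoothed estimate. It is narrower than the band that inverts the maximal deviation by the factor $2^{-2s/(2s+1)}$, which is $0.574$ for $s=2$, and it loses nothing in the worst case. The same gain is obtained over the sharp minimax and multiscale bands for Gaussian white noise.

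## 1. Introduction

A simultaneous confidence band (SCB) can rule out a curve only if the curve leaves it, so its usefulness depends on its width. Since Bickel and Rosenblatt (1973), the standard construction has been to surround an estimate by a quantile of its maximal deviation; see, for example, Eubank and Speckman (1993), Wu and Zhao (2007) and Karmakar, Richter and Wu (2022). It is natural to ask whether this construction loses anything.

The goal of this paper is to find the smallest possible SCB for the quantile curves of a locally stationary series. Following Zhou and Wu (2009), we observe
$$X_i=G(t_i,\mathcal F_i),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ and the $\varepsilon_i$ are i.i.d. Zhou (2010) built SCBs in this model in order to study trends in climate extremes and variability, that is, in high quantiles and interquantile ranges. Section 3.2.1 of that paper raises the question of minimum area and treats it by Lagrange multipliers. The argument there fixes the smoother and the bandwidth, and compares bands with nonrandom offsets. The minimum over all bands is left open.

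The sharpest earlier results that we know concern Gaussian noise. Korostelev (1993) and Donoho (1994) found the exact sup-norm minimax constant over Hölder classes, which gives the best band of fixed width; see also Gaïffas (2007). Dümbgen (2003), the work closest to ours, constructed multiscale bands for monotone and convex curves. He proved a lower bound for the *largest* distance between a band and the curve, and showed that his band attains the same constant at each fixed point. Dümbgen and Johns (2004) gave a version for median curves of independent data. At smooth curves a uniformly valid band cannot improve in rate [Low (1997), Genovese and Wasserman (2008)], unless the model is restricted [Giné and Nickl (2010), Armstrong (2021)] or the notion of coverage is weakened [Cai, Low and Ma (2014)]. These results do not determine the smallest area at a given curve.

We show that the problem has an exact solution, and that the constants just mentioned can be improved. For example, suppose that a quantile curve $Q$ is known to be nondecreasing. Let $V^2(t)$ be the long-run variance of its exceedance indicators divided by the squared density at $Q(t)$. To first order, the smallest valid band is
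$$Q(t)\pm\Big(\frac{Q'(t)V^2(t)\log n}{2n}\Big)^{1/3}$$
at all but a vanishing fraction of time points. For the multiscale band, the $2$ is in the numerator. Our lower bound holds at each individual process, and so it also shows that no feature of the serial dependence other than $V$ can be exploited.

The gain has a simple source. Let $Y=Q+W$ with $W$ centred Gaussian, let $T$ be a maximal-deviation seminorm, and let $p$ be any fixed curve. By symmetry of $W$, the variables $T(Y-p)$ and $T(2Q-Y-p)$ have the same law, and both are sharply concentrated. The first one is observed. Hence $Q$ lies within about $T(Y-p)/2$ of $(Y+p)/2$, however poor $p$ is. When $p$ is close to $Q$, this is half the usual radius. Rebalancing bias and noise turns $1/2$ into $2^{-2s/(2s+1)}$.

Several ingredients come from earlier work. Moving a confidence set towards a guess goes back to Pratt (1961) and Hwang and Casella (1982). The use of binned quantiles follows Brown, Cai and Zhou (2008). Our lower bound uses a sparse prior located where the two branches of the detection boundary of Ingster (1997) and Donoho and Jin (2004) meet. It is transferred to (1) by tilting conditional laws, as in the efficiency theory of Greenwood and Wefelmeyer (1995) for Markov chains.

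Section 2 introduces the curves, the estimator and the dependence measure. Section 3 states the main results, and Section 4 gives examples. All proofs are in Section 5.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm, $E^\epsilon$ for the closed $\epsilon$-neighbourhood of a set $E$, and $d_H$ for the Hausdorff distance. Fix levels $0<\alpha_1<\dots<\alpha_d<1$ and an integer $s\ge1$. Put
$$\lambda=\Big(\frac{2\log n}{2s+1}\Big)^{1/2},\qquad h=\Big(\frac{\lambda^2}{n}\Big)^{1/(2s+1)},\qquad \kappa=2^{-2s/(2s+1)},$$
and $\mathcal T_n=[h\log n,\,1-h\log n]$.

### 2.1. The class of curves

Let $\Gamma=\{x\in\mathbb R^d:c_p^\top x\ge b_p\text{ for all }p\}$ be a nonempty polyhedron, where the finitely many unit vectors $c_p$ span $\mathbb R^d$. Let $\mathcal Q$ consist of the continuous $q:[0,1]\to\mathbb R^d$ whose divided differences satisfy $s!\,q[x_0,\dots,x_s]\in\Gamma$. For $q\in\mathcal C^s[0,1]$ this means that $q^{(s)}(t)\in\Gamma$ for all $t$. When $d=1$, the choice $\Gamma=[-H,H]$ gives a Hölder class. The choice $\Gamma=[0,\infty)$ gives the nondecreasing curves if $s=1$ and the convex curves if $s=2$.

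Let $a\in\Gamma$ and let $\Sigma$ be positive definite. Call $g\in\mathcal C_c^\infty(\mathbb R,\mathbb R^d)$ *feasible* for $(a,\Sigma)$ if
$$a+g^{(s)}(u)\in\Gamma\ \text{ for all }u,\qquad \int g^\top\Sigma^{-1}g\le1 .$$
Let $\Omega(a,\Sigma)$ be the closure of the set of values $g(0)$ of feasible functions. It is convex and contains $0$, and Lemma 4 below shows that it is compact. The substitution $g\mapsto c^sg(\cdot/c)$ gives
$$\Omega(a,v^2\Sigma)=v^{2s/(2s+1)}\,\Omega(a,\Sigma),\qquad v>0.\tag{2}$$

### 2.2. Binned quantile estimator

Let $N=\lfloor n^{2/3}/\log n\rfloor$, $\ell=N/n$ and $J=\lfloor n/N\rfloor$. Bin $j$ is the interval $((j-1)\ell,j\ell]$. Let $Y_j\in\mathbb R^d$ be the vector of sample $\alpha_l$-quantiles of the $X_i$ with $t_i$ in bin $j$. Put $Y(t)=Y_j$ on bin $j\le J$, and $Y(t)=0$ elsewhere. With $\mathcal J(t)=\{1\le j<J:|j\ell-t|\le n^{-1/6}\}$, define
$$\hat\Sigma(t)=\frac{N}{2|\mathcal J(t)|}\sum_{j\in\mathcal J(t)}(Y_{j+1}-Y_j)(Y_{j+1}-Y_j)^\top .$$
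No separate estimate of a density or a long-run variance will be needed.

### 2.3. The dependence measure

The innovations take values in a standard Borel space, and $G$ may depend on $n$. Let $\mathcal F_0^{[k]}$ be $\mathcal F_0$ with all $\varepsilon_j$, $j<-k$, replaced by independent copies. In the spirit of Wu (2005), set
$$\delta_G(k)=\max_{i\le n}\sup_x\mathbb P\big(I\{G(t_i,\mathcal F_0)\le x\}\ne I\{G(t_i,\mathcal F_0^{[k]})\le x\}\big).$$
For a curve $Q=(Q_1,\dots,Q_d)^\top$, let $\psi(t,\mathcal F_i)$ have coordinates $\alpha_l-I\{G(t,\mathcal F_i)\le Q_l(t)\}$. Its long-run covariance matrix is
$$\Lambda(t)=\sum_{k\in\mathbb Z}\operatorname{cov}\big(\psi(t,\mathcal F_0),\psi(t,\mathcal F_k)\big).$$

## 3. Main results

### 3.1. Assumptions

For $M\ge1$, let $\mathcal P_n(M)$ be the set of processes (1), together with curves $Q\in\mathcal Q$, that satisfy the following conditions for all $i,j\le n$.

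**(A1)** $Q$ is $M$-Lipschitz, and there are $M$-Lipschitz functions $f_l:[0,1]\to[1/M,M]$ such that, for all $l$ and $x$,
$$|\mathbb P(X_i\le Q_l(t_i)+x)-\alpha_l-f_l(t_i)x|\le M(x^2+n^{-1/2}).$$

**(A2)** $\delta_G(k)\le Me^{-k/M}$ for all $k\ge0$.

**(A3)** $\mathbb E|\psi(t_i,\mathcal F_0)-\psi(t_j,\mathcal F_0)|\le M|t_i-t_j|^{1/4}$.

**(A4)** The eigenvalues of $\Lambda(t_i)$ are at least $1/M$.

Put $F=\operatorname{diag}(f_1,\dots,f_d)$, and let $\Sigma_n(t)=F(t_i)^{-1}\Lambda(t_i)F(t_i)^{-1}$ for $t\in(t_{i-1},t_i]$. A sequence of members of $\mathcal P_n(M)$ is *regular* if $Q\in\mathcal C^s[0,1]$ does not depend on $n$ and $\Sigma_n$ converges uniformly to a continuous $\Sigma$. We then write
$$\Omega(t)=\Omega\big(Q^{(s)}(t),\Sigma(t)\big).$$

The usual locally stationary models give regular sequences. Suppose that $G$ is fixed, that its quantile curves belong to $\mathcal Q\cap\mathcal C^s[0,1]$, and that $\Lambda$ is uniformly positive definite. A jointly Lipschitz marginal density that is positive along the curves gives (A1). By Markov's inequality, (A3) then follows from $\mathbb E|G(t,\mathcal F_0)-G(u,\mathcal F_0)|\le C|t-u|$. Likewise, (A2) follows if $\sup_t\mathbb E|G(t,\mathcal F_0)-G(t,\mathcal F_0^{[k]})|^\nu$ decays geometrically for some $\nu>0$.

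The term $n^{-1/2}$ in (A1) allows a root-$n$ error in the marginal model, which is negligible against the band width $h^s$. It is part of the model in both the upper and the lower bound, and the proof of the latter uses it.

A *band* is a family of sets $B(t)\subset\mathbb R^d$, $t\in[0,1]$, computed from the data and possibly randomized. We assume that the relation $x\in B(t)$ is Borel, or more generally analytic, in $x$, $t$ and the data, and we read coverage as inner probability. A band is *honest at level* $1-\beta$ if, for every $M$,
$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n(M)}\mathbb P\big(Q(t)\in B(t)\text{ for all }t\big)\ge1-\beta .$$
An ordinary band for one curve, or for a contrast $c^\top Q$, is the case where each $B(t)$ is a slab. We write $\bar B(t)=h^{-s}\{B(t)-Q(t)\}$.

### 3.2. A lower bound for all bands

**Theorem 1.** *Let $B$ be honest at level $1-\beta$, where $0<\beta<1$. For every regular sequence and every $\epsilon>0$,*
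$$\liminf_{n\to\infty}\mathbb P\Big(\operatorname{Leb}\{t:\kappa\Omega(t)\not\subset\bar B(t)^\epsilon\}\le\epsilon\Big)\ge1-\beta .$$

Theorem 1 involves no supremum over curves or noise laws. It applies even to a band designed with the true process in mind. The probability $1-\beta$ cannot be raised, since an honest band may be empty with probability $\beta$.

### 3.3. The reflected band

Let $\Phi_r$ be the set of $r$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R^d$ that vanish outside $[-r,r]$ and have $\|\varphi\|_2\le1$. Define the seminorms
$$\hat T_r(y)=\sup_{t\in\mathcal T_n}\ \sup_{\varphi\in\Phi_r}\ h^{-s}\int\varphi(u)^\top\hat\Sigma(t)^{-1/2}y(t+hu)\,du .$$
Put $R=\lceil\log\log n\rceil$. Inverting the maximal deviation over all these kernels at once gives the confidence set
$$\mathcal S^\circ=\{q\in\mathcal Q:\hat T_R(Y-q)\le1+1/R\}.$$

Next, fix a smooth kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int x^kK(x)\,dx=0$ for $1\le k\le s$. Write
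$$\mathcal K_ry(t)=\int K(x)\,y(t+r^3hx)\,dx ,$$
and let $\tilde Q_r=\mathcal K_rY$ be the oversmoothed estimates. Let $\mathcal S^*$ be the set of $q\in\mathcal S^\circ$ such that
$$\hat T_r(Y+\tilde Q_r-2q)\le\Big(1+\frac1r\Big)\hat T_r(Y-\tilde Q_r)+\frac{4\|K\|_2}{r},\qquad r=1,\dots,R.\tag{3}$$
The *maximal-deviation band* and the *reflected band* are
$$B^\circ(t)=\{q(t):q\in\mathcal S^\circ\},\qquad B^*(t)=\{q(t):q\in\mathcal S^*\}.$$
If some $\hat\Sigma(t)$ is singular, take $\mathcal S^\circ=\mathcal S^*=\mathcal Q$. Neither band uses $M$.

**Theorem 2.** *(i) For every $M$, $\inf_{\mathcal P_n(M)}\mathbb P(Q\in\mathcal S^*)\to1$. Hence $B^*$ and $B^\circ$ are honest at every level.*

*(ii) For every regular sequence, in probability,*
$$\int_{\mathcal T_n}d_H\big(\bar B^*(t),\kappa\Omega(t)\big)\,dt\to0,\qquad \int_{\mathcal T_n}d_H\big(\bar B^\circ(t),\Omega(t)\big)\,dt\to0 .$$

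Theorems 1 and 2 say that, to first order, every honest band contains $B^*$. In particular, $B^*$ solves the minimum area problem for all contrasts simultaneously. For $c\in\mathbb R^d$, put
$$\operatorname{area}_c(B)=\int_{\mathcal T_n}\operatorname{diam}\big(c^\top B(t)\big)\,dt,\qquad \mathcal A_c=\int_0^1\operatorname{diam}\big(c^\top\Omega(t)\big)\,dt .$$

**Corollary 1.** *For every regular sequence, $h^{-s}\operatorname{area}_c(B^*)\to\kappa\mathcal A_c$ and $h^{-s}\operatorname{area}_c(B^\circ)\to\mathcal A_c$ in probability. Every band that is honest at level $1-\beta$ satisfies, for all $\epsilon>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(h^{-s}\operatorname{area}_c(B)\ge\kappa\mathcal A_c-\epsilon\big)\ge1-\beta .$$

#### 3.3.1. Optimality in the worst case

The gain at smooth curves costs nothing at rough ones. Let $d=1$, $c=1$ and $\Gamma=[-H,H]$. Let $V^2$ be continuous and the uniform limit of $\Sigma_n$ along some sequence in the model. Put
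$$\mathcal A=\int_0^1\operatorname{diam}\Omega(0,V^2(t))\,dt .$$

**Theorem 3.** *(i) Along every sequence in $\mathcal P_n(M)$ with $\Sigma_n\to V^2$ uniformly, where $Q$ may depend on $n$, we have $h^{-s}\operatorname{area}(B^*)\le\mathcal A+o_{\mathbb P}(1)$.*

*(ii) If $B$ is honest at level $1-\beta$ and $\epsilon>0$, there is such a sequence, for some $M$, along which*
$$\liminf_{n\to\infty}\mathbb P\big(h^{-s}\operatorname{area}(B)\ge\mathcal A-\epsilon\big)\ge1-\beta .$$

**Remark 1.** These results are of first order. The level $\beta$ does not affect the leading constant, and the coverage of $B^*$ tends to one. The tuning sequences were chosen to keep the proofs short, and we make no claim about this particular construction at moderate sample sizes.

## 4. Examples

### 4.1. Monotone and convex curves

Let $d=1$, $\Gamma=[0,\infty)$ and $\Sigma=V^2$. If $s=1$ and $a>0$, a feasible $g$ with $g(0)>0$ satisfies $g(u)\ge g(0)-au$ for $u\ge0$. Thus $\|g\|_2^2\ge g(0)^3/(3a)$, and smoothed triangles come arbitrarily close to equality. Together with the symmetric argument for $g(0)<0$, this shows that $\Omega(a,V^2)$ has endpoints $\pm(3aV^2)^{1/3}$. For $s=2$, the extremal functions are those of Dümbgen (2003, Section 4.4).

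In units of $\{Q^{(s)}(t)\}^{1/(2s+1)}\{V^2(t)\log n/n\}^{s/(2s+1)}$, the distances from the curve to the edges of the band are as follows.

| | $B^\circ$ and Dümbgen (2003) | Smallest possible ($B^*$) |
|---|---|---|
| Monotone, either edge | 1.260 | 0.794 |
| Convex, lower edge | 0.891 | 0.512 |
| Convex, upper edge | 0.588 | 0.338 |

There is no conflict with Theorem 4.2 of Dümbgen (2003). That theorem bounds a supremum over $t$, which can be attained on a set of vanishing measure.

### 4.2. Hölder classes

Let $d=1$ and $\Gamma=[-H,H]$. The half-length of $h^s\Omega(0,V^2)$ is the sharp minimax radius of Korostelev (1993) and Donoho (1994). If $g_1$ and $g_2$ are feasible for $(a,V^2)$, then $(g_1-g_2)/2$ is feasible for $(0,V^2)$. So at every curve in $\mathcal Q\cap\mathcal C^s[0,1]$, the area of $B^*$ is asymptotically at most $\kappa$ times the minimax area. Note also that the minimax width is proportional to $V(t)^{2s/(2s+1)}$. A fixed bandwidth, as in Zhou (2010), gives a width proportional to $V(t)$.

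### 4.3. Several quantile curves

With $d=2$ and $c=(-1,1)^\top$, Corollary 1 gives the smallest band for an interquantile range. Constraints that link the levels are used efficiently. For example, suppose that $s=1$ and $\Gamma=\{x\mathbf 1:x\ge0\}$, so that the curves rise by a common shift. Then Section 4.1 applies with $V^2=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$.

### 4.4. Gaussian white noise

**Corollary 2.** *Let $d=1$, and observe $Y=Q+n^{-1/2}\dot w$ on $[0,1]$, where $\dot w$ is standard white noise. Set $\hat\Sigma=\Sigma_n=\Sigma=1$, and define honesty by the infimum over all $Q\in\mathcal Q$. Then Theorems 1–3 hold, with each fixed $Q\in\mathcal Q\cap\mathcal C^s[0,1]$ as a regular sequence.*

## 5. Proofs

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$ or on the member of $\mathcal P_n(M)$. "With high probability" means with probability tending to one uniformly over $\mathcal P_n(M)$.

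Let $m=\lceil10M\log n\rceil$. For a bounded function $I$ of $\mathcal F_i$, write $I^{(k)}=\mathbb E(I\mid\varepsilon_{i-k},\dots,\varepsilon_i)$. If $I=I\{X_i\le x\}$, then $\mathbb E|I-I^{(k)}|\le\delta_G(k)$. So the autocovariances of $\psi$ decay geometrically, and (A3) gives
$$|\Lambda(t_i)-\Lambda(t_j)|+|\Sigma_n(t_i)-\Sigma_n(t_j)|\le Cm|t_i-t_j|^{1/4}.\tag{4}$$
The eigenvalues of $\Lambda(t_i)$ and $\Sigma_n(t)$ lie in $[c,C]$.

We use two known results.

* **Gaussian concentration** [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. A $\tau$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2\tau^2)\}$.
* **Gaussian coupling** [Zaitsev (1987), with Strassen's theorem]. Consider a sum of independent centred vectors in $\mathbb R^d$, each bounded by $\tau$, and let $x>0$. The sum can be coupled with a centred Gaussian vector of the same covariance so that they differ by more than $x$ with probability at most $C_d\exp\{-x/(C_d\tau)\}$.

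We begin with three lemmas that lead to the coverage statement.

**Lemma 1.** *Let $\bar Q_j$ be the average of $Q$ over bin $j$. On a richer probability space there are independent $Z_j\sim N(0,\Sigma_{n,j})$, with $|\Sigma_{n,j}-\Sigma_n(j\ell)|\le n^{-c}$, such that with high probability*
$$\max_j|Y_j-\bar Q_j-N^{-1/2}Z_j|\le Cn^{-1/2}\log^5n,\qquad \sup_t|\hat\Sigma(t)-\Sigma_n(t)|\le C\log^{-3/2}n .$$

*Proof.* Obtain $\tilde X_i$ from $X_i$ by replacing the innovations before time $i-m$ with copies, drawn independently for each $i$. The $\tilde X_i$ are $m$-dependent and have the same marginals as the $X_i$. If $k$ variables $\xi_i$ are $m$-dependent, with $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le p$, then Bernstein's inequality applied to $m+1$ independent subsequences gives
$$\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|\le Cm\{(kp\log n)^{1/2}+\log n\}\tag{5}$$
with probability at least $1-n^{-6}$.

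Let $w=N^{-1/2}\log^2n$. In bin $j$ and at level $l$, consider the points $y=\bar Q_{j,l}+kw/n$, $|k|\le n$. By (A2), with high probability the indicators of $X_i$ and $\tilde X_i$ agree at all these points and at $Q_l(t_i)$, for all $i$ and $l$.

Let $S_j$ be the centred sum over bin $j$ of the vectors $(\alpha_l-I\{\tilde X_i\le Q_l(t_i)\})_l$. Apply (5) to $I\{\tilde X_i\le y\}-I\{\tilde X_i\le Q_l(t_i)\}$ with $p=Cw$, and compute the means by (A1). With high probability, the empirical distribution function $\hat F_j$ of bin $j$ satisfies
$$\hat F_j(y)-\alpha_l=f_l(j\ell)(y-\bar Q_{j,l})-S_{j,l}/N+O(n^{-1/2}\log^4n)$$
for all $j$, $l$ and $y$. By (5), also $\max_j|S_j|/N=o(w)$. Since $\hat F_j$ is monotone,
$$Y_j=\bar Q_j+F(j\ell)^{-1}S_j/N+O(n^{-1/2}\log^4n).$$

Cut each bin into alternating gaps of $m$ indices and blocks of $\lceil n^{1/3}\rceil$ indices, starting with a gap. The last piece may be shorter. By (5), the gaps contribute $O(n^{1/6}\log^2n)$ to $S_j$. The centred block sums are independent, also across bins, and each exceeds $\tau=n^{1/6}\log^2n$ with probability $O(n^{-6})$. Truncate them at $\tau$, recentre, and apply the Gaussian coupling in each bin separately with $x=\tau\log^2n$. With high probability, the $S_j$ are then within $Cn^{1/6}\log^4n$ of independent centred Gaussian vectors.

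By (A2) and (A3), the covariances of the summands in bin $j$ are within $C\ell^{1/4}$ of those of the stationary sequence $\psi(j\ell,\mathcal F_i)$. So the $j$th Gaussian vector has covariance
$$N\{\Lambda(j\ell)+O(m\ell^{1/4}+m^2n^{-1/3})\}.$$
This proves the first bound.

As $N^{1/2}\ell\le\log^{-3/2}n$, it follows that
$$N^{1/2}(Y_{j+1}-Y_j)=Z_{j+1}-Z_j+O(\log^{-3/2}n).$$
There are at most $n$ distinct sets $\mathcal J(t)$, each with at least $n^{1/6}$ elements. By (4) and Bernstein's inequality for even and odd $j$, the averages of $(Z_{j+1}-Z_j)(Z_{j+1}-Z_j)^\top/2$ over these sets are uniformly within $n^{-c}$ of $\Sigma_n(t)$. The Cauchy–Schwarz inequality now gives the second bound. ∎

Let $W(t)=N^{-1/2}Z_j$ on bin $j$, and put $R'=2R^3$. Define
$$\langle y,\varphi\rangle_t=h^{-s}\int\varphi(u)^\top\Sigma_n(t)^{-1/2}y(t+hu)\,du,\qquad T_r(y)=\sup_{t\in\mathcal T_n}\sup_{\varphi\in\Phi_r}\langle y,\varphi\rangle_t .$$
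If $\varphi\in\Phi_r$ and $A$ is a nonzero matrix, then $A\varphi/|A|\in\Phi_r$. Hence Lemma 1 implies that, with high probability,
$$(1-1/\log n)\,T_r\le\hat T_r\le(1+1/\log n)\,T_r\qquad\text{for all }r.\tag{6}$$

**Lemma 2.** *(i) For $t\in\mathcal T_n$ and $\varphi\in\Phi_{R'}$, we have $\operatorname{var}\langle W,\varphi\rangle_t\le(1+n^{-c})/\lambda^2$.*

*(ii) For every interval $\mathcal I\subset\mathcal T_n$ of length at most $h$,*
$$\mathbb E\sup_{t\in\mathcal I}\sup_{\varphi\in\Phi_{R'}}\langle W,\varphi\rangle_t\le CR'^{5/2}/\lambda .$$

*(iii) With high probability, $T_{R'}(W)\le1+\lambda^{-1/2}$ and $T_{R'}(Y-Q-W)\le\lambda^{-1}$.*

*Proof.* In the variable $u$, a bin has length $\ell/h$. By (4) and the Cauchy–Schwarz inequality in each bin, the variance in (i) is at most
$$(1+n^{-c})h^{-2s}N^{-1}\ell/h=(1+n^{-c})/\lambda^2 .$$

For (ii), take $t_0\in\mathcal I$ and let $\bar W(u)=h^{-s}\int_0^uW(t_0+hx)\,dx$. The same calculation gives $\mathbb E|\bar W(u)|\le C|u|^{1/2}/\lambda$. Integration by parts bounds the supremum by $CR'\int_{|u|\le R'+1}|\bar W(u)|\,du$, and (ii) follows.

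By (i) and Gaussian concentration, the supremum in (ii) exceeds its mean by $1$ with probability $O(e^{-\lambda^2/2})=o(h)$. A union bound over $O(1/h)$ intervals gives the first part of (iii).

For the second part, the remainder in Lemma 1 contributes $O(n^{-c})$. On bin $j$, the function $\bar Q_j-Q$ has mean zero and is at most $M\ell$, while $\varphi$ varies by at most $R'\ell/h$. So this part contributes at most $CR'^2\ell^2/h^{s+1}$. This is at most $CR'^2/\log^2n$, because $h^{s+1}\ge n^{-2/3}$. ∎

**Lemma 3.** *For every nonrandom bounded function $y$ and every $r\le R$,*
$$\mathbb P\big(T_r(W-y)>T_r(W+y)+\lambda^{-1/2}\big)\le e^{-\lambda/9}.$$

*Proof.* Write $W$ as a linear image of a standard normal vector. The difference $T_r(W-y)-T_r(W+y)$ is an odd function of that vector, so it has mean zero. By Lemma 2(i), it is Lipschitz with constant $2(1+n^{-c})/\lambda$. Apply Gaussian concentration. ∎

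**Proof of Theorem 2(i).** By Lemma 2(iii), with high probability
$$T_{R'}(Y-Q)\le1+2\lambda^{-1/2}.\tag{7}$$
Since $\lambda^{-1/2}=o(1/R)$, (6) gives $Q\in\mathcal S^\circ$.

Let $K_r=r^{-3}K(\cdot/r^3)$ and $\varphi\in\Phi_r$. Then $\langle\mathcal K_ry,\varphi\rangle_t=\langle y,\varphi*K_r\rangle_t$. The function $\varphi*K_r$ is supported in $[-2r^3,2r^3]$ and is $\sqrt2\,r\|K\|_2$-Lipschitz. By Young's inequality, its norm is at most $(2r)^{1/2}\|K_r\|_2=\sqrt2\|K\|_2/r$. It therefore belongs to $(\sqrt2\|K\|_2/r)\Phi_{R'}$, and (7) yields
$$T_r(\tilde Q_r-\mathcal K_rQ)\le\frac{3\|K\|_2}{2r},\qquad r\le R.\tag{8}$$

Put $y_r=Q-\mathcal K_rQ$ and $e=Y-Q-W$. Then
$$\begin{aligned}Y+\tilde Q_r-2Q&=W-y_r+e+(\tilde Q_r-\mathcal K_rQ),\\ Y-\tilde Q_r&=W+y_r+e-(\tilde Q_r-\mathcal K_rQ).\end{aligned}$$
Apply Lemma 3 to each $y_r$, and use Lemma 2(iii) and (8). With high probability, for all $r\le R$,
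$$T_r(Y+\tilde Q_r-2Q)\le T_r(Y-\tilde Q_r)+3\|K\|_2/r+3\lambda^{-1/2}.$$
By (6), $Q$ satisfies (3). ∎

The next two lemmas concern the extremal problem. Given $a\in\Gamma$, $\Sigma$ and $v>0$, let $\mathcal G(r,\gamma)$ be the set of continuous $g:[-r,r]\to\mathbb R^d$ such that, for all nodes and all $\varphi\in\Phi_r$,
$$a+s!\,g[x_0,\dots,x_s]\in\Gamma^\gamma,\qquad \int\varphi^\top\Sigma^{-1/2}g\le v+\gamma .$$

**Lemma 4.** *(i) There is $r_0=r_0(s)$ such that $|g(0)|\le C$ for all $g\in\mathcal G(r_0,\gamma)$. The constant depends only on $s$, $\Gamma$ and upper bounds for $|a|$, $|\Sigma|$, $v$ and $\gamma$.*

*(ii) For every $\epsilon>0$, if $r$ is large enough and $\gamma$ is small enough, then $g(0)\in\Omega(a,v^2\Sigma)^\epsilon$ for all $g\in\mathcal G(r,\gamma)$.*

*Proof.* Let $x_1,\dots,x_s$ be distinct nonzero points of $(-1,1)$, and let $l_k$ be the Lagrange weights for interpolation at $0$. For $0<z\le1$,
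$$g(0)-\sum_kl_k\,g(zx_k)=z^s\,g[0,zx_1,\dots,zx_s]\prod_k(-x_k).$$
The divided differences of $c_p^\top g$ are bounded below. The sign of the product is determined by the number of positive nodes. Average the identity over independent nodes with smooth densities on disjoint closed intervals that avoid $0$. This gives $\chi_\pm\in\mathcal C_c^\infty(-1,1)$ with $\int\chi_\pm=1$ and
$$\pm c_p^\top\Big\{g(0)-\int g(zu)\chi_\pm(u)\,du\Big\}\le Cz^s .\tag{9}$$
If $s=1$, then $\chi_+$ and $\chi_-$ are densities on $(0,1)$ and $(-1,0)$, respectively. Take $z=1$ and test $g$ against normalized versions of $\Sigma^{1/2}c_p\chi_\pm$. Since the $c_p$ span $\mathbb R^d$, this proves (i).

For (ii), call $g\in L^2(\mathbb R)$ *$v$-admissible* if $\int g^\top\Sigma^{-1}g\le v^2$ and $c_p^\top(a+g^{(s)})\ge b_p$ for all $p$, in the sense of distributions. We first show that such a $g$ takes values in $\Omega(a,v^2\Sigma)$ almost everywhere.

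By mollification, we may assume that $g$ is smooth and that it and all its derivatives vanish at infinity. If $c_p^\top a=b_p$, then $c_p^\top g^{(s-1)}$ is monotone, which forces $c_p^\top g=0$. All the other constraints hold with a positive margin for $\vartheta g$, where $0<\vartheta<1$. Let $\zeta\in\mathcal C_c^\infty$ satisfy $0\le\zeta\le1=\zeta(0)$. For any $u_0$ and large $L$, the function $\vartheta\zeta(u/L)g(u_0+u)$ is feasible for $(a,v^2\Sigma)$. Letting $\vartheta\uparrow1$ proves the claim.

Now let $g_k\in\mathcal G(r_k,\gamma_k)$ with $r_k\to\infty$ and $\gamma_k\to0$. By (i), applied to translates, the $g_k$ are locally uniformly bounded. Along a subsequence, $g_k(0)\to x$ and $g_k\to g$ weakly in $L^2_{\rm loc}$, where $g$ is $v$-admissible. It suffices to show that $x\in\Omega(a,v^2\Sigma)$.

The derivative $g^{(s)}$ is a locally finite measure, and (9) holds in the limit with $x$ in place of $g(0)$. If $s\ge2$, then $g$ is continuous, and letting $z\to0$ gives $x=g(0)$.

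If $s=1$, the same limit gives $c_p^\top g(0-)\le c_p^\top x\le c_p^\top g(0+)$ for all $p$. Insert at the origin an interval of length $z$ on which the function equals $x$. The result is $(v+Cz)$-admissible, so $x\in\Omega(a,(v+Cz)^2\Sigma)$. Let $z\to0$ and use (2). ∎

**Lemma 5.** *Consider a regular sequence, and let $v,\epsilon>0$. There are $\gamma\in(0,1)$ and a finite partition of $[0,1]$ into intervals, each carrying a finite family of functions $g\in\mathcal C_c^\infty$, with the following properties. For every $t$ in an interval and every $g$ in its family,*
$$Q^{(s)}(t)+g^{(s)}(u)\in\Gamma\ \text{ for all }u,\qquad\int g^\top\Sigma(t)^{-1}g\le(1-\gamma)v^2 .$$
*Moreover, every point of $v^{2s/(2s+1)}\Omega(t)$ is within $\epsilon$ of one of the values $g(0)$.*

*Proof.* Fix $t_0$ and put $a=Q^{(s)}(t_0)$. Choose finitely many functions that are feasible for $(a,v^2\Sigma(t_0))$ and whose values at $0$ are $\epsilon/2$-dense in $\Omega(a,v^2\Sigma(t_0))$. If $c_p^\top a=b_p$, then $c_p^\top g^{(s)}$ is nonnegative with integral zero, so it vanishes. After multiplying the functions by a constant slightly less than one, the two displayed properties therefore hold for all $t$ near $t_0$. By Lemma 4(ii), so does the last property. Now use the compactness of $[0,1]$. ∎

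The proof also shows that $t\mapsto\Omega(t)$ is continuous.

We next construct the alternatives for the lower bounds. Fix a regular sequence, $v\in\{1/2,1\}$ and $\epsilon\in(0,1)$, and apply Lemma 5. Let all the functions $g$ be supported in $[-u_0,u_0]$. Pack each interval of the partition with disjoint *cells* of length $8(u_0+1)h/\epsilon$. The *core* of a cell consists of its points at distance at least $(u_0+1)h$ from its ends. The cores cover $[0,1]$ apart from a set of measure at most $\epsilon/2$.

A *mark* of a cell is a pair $\theta=(\tau,g)$, where $\tau$ is in the core and $g$ is in the relevant family. Its bump is $\Delta_\theta(t)=h^sg((t-\tau)/h)$. A *configuration* gives each cell at most one mark, and $\Delta$ denotes the sum of its bumps. Then $Q+\Delta$ belongs to $\mathcal Q$ and is $C$-Lipschitz. Put
$$\mu^2=(1-\gamma/2)v^2\lambda^2 .$$

**Lemma 6.** *For each mark there is a positive variable $L_\theta$ with mean one, depending only on the $\varepsilon_i$ with $t_i$ in its cell, such that the following hold uniformly in marks and configurations.*

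*(i) $\mathbb EL_\theta^2\le e^{\mu^2}$ and $\mathbb P(L_\theta<e^{-\mu^2/2})\to0$.*

*(ii) Let $d\mathbb P'=\prod L_\theta\,d\mathbb P$, the product being over the marks of a configuration. Under $\mathbb P'$, the data have the law of a member of $\mathcal P_n(M')$ with curve $Q+\Delta$ and covariance function $\Sigma_n+o(1)$. Here $M'$ does not depend on $n$.*

*Proof.* Let $\Pi_i=\mathbb E(\cdot\mid\mathcal F_i)-\mathbb E(\cdot\mid\mathcal F_{i-1})$, and define the martingale differences
$$D_i(t)=\sum_{k=0}^m\Pi_i\psi^{(m)}(t,\mathcal F_{i+k}),\qquad D_i=D_i(t_i).$$
The vector $D_i$ depends only on $\varepsilon_{i-m},\dots,\varepsilon_i$, and $|D_i|\le Cm$. By stationarity for fixed $t$, orthogonality of the projections and (A2),
$$\sum_{j=i-m}^i\mathbb E\big[\psi^{(m)}(t_i,\mathcal F_i)D_j(t_i)^\top\big]=\mathbb E[D_iD_i^\top]=\Lambda(t_i)+O(1/n).\tag{10}$$
Put
$$\eta_i=\Lambda(t_i)^{-1}F(t_i)\Delta(t_i),\qquad L_\theta=\prod_{t_i\text{ in the cell}}(1+\eta_i^\top D_i).$$
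We read $\eta_i^\top D_i$ as $0$ for $i\notin\{1,\dots,n\}$. We have $|\eta_i^\top D_i|\le\rho:=Cmh^s$, and $h^s\le n^{-1/3}\log n$. The bump vanishes within $h$ of the ends of its cell, and $h\gg m/n$. So $L_\theta$ depends only on the innovations in that cell. Under $\mathbb P'$, the conditional law of $\varepsilon_i$ given $\mathcal F_{i-1}$ has density $1+\eta_i^\top D_i$ with respect to its original law.

*Proof of (i).* Let $\Xi=\sum(\eta_i^\top D_i)^2$, summed over the cell. By (10) and a Riemann sum approximation,
$$\mathbb E\Xi=\{1+o(1)\}\sum_i\Delta_\theta(t_i)^\top\Sigma_n(t_i)^{-1}\Delta_\theta(t_i)\le\{1-\gamma+o(1)\}v^2\lambda^2 .$$
The sum $\Xi$ has $O(nh)$ terms, which are $m$-dependent and bounded by $\rho^2=Cm^2\lambda^2/(nh)$. Hoeffding's inequality gives
$$\mathbb P(\Xi>\mathbb E\Xi+1)\le\exp(-nh/\log^Cn).$$
Since always $L_\theta^2\le\exp\{(nh)^{1/2}\log^Cn\}$, this event contributes $o(1)$ to $\mathbb EL_\theta^2$. Outside it,
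$$L_\theta^2\le\exp\Big(\frac{\mathbb E\Xi+1}{1-2\rho}\Big)\prod_i(1+2\eta_i^\top D_i),$$
and the product has mean one. This proves the first claim. The second follows from
$$\log L_\theta\ge\sum\eta_i^\top D_i-(1/2+\rho)\Xi ,$$
because the martingale on the right has variance $O(\lambda^2)$.

*Proof of (ii).* We first write the new process in the form (1). Adjoin to each $\varepsilon_i$ two independent uniform variables $U_i,U_i'$. Call $i$ *flagged* if $1\le i\le n$ and $U_i\le\rho$. If $i$ is not flagged, set $\varepsilon_i'=\varepsilon_i$. If it is flagged, use $U_i'$ to draw $\varepsilon_i'$ from the density $1+\eta_i^\top D_i/\rho$, evaluated at the past values $\varepsilon'_{i-1},\dots,\varepsilon'_{i-m}$. Then $(\varepsilon_i')$ has law $\mathbb P'$, and $G(t_i,\mathcal F_i')$ is a causal function of the i.i.d. triples.

Any $k$ consecutive $\varepsilon_j'$ have a joint density between $(1-\rho)^k$ and $(1+\rho)^k$. Let $I=I\{X_i\le y\}$. Since $\mathbb P'\ll\mathbb P$, we have $I^{(k)}\to I$ almost surely under $\mathbb P'$. Therefore
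$$\mathbb E'|I-I^{(k)}|\le\sum_{j\ge k}(1+\rho)^{j+2}\,\mathbb E|I^{(j+1)}-I^{(j)}|\le Ce^{-k/(2M)}.\tag{11}$$

*Condition (A2).* Run the recursion twice, with independent triples before time $i-k$ and common triples from then on. The two runs can differ at a time $j\ge i-k$ only if $j$ is flagged and they differ at one of the $m$ preceding times. So a difference at or after time $i-k/2$ requires a chain of at least $k/(2m)$ flagged times, starting in $[i-k,i-k+m)$ and with steps at most $m$. This has probability at most $(m\rho)^{k/(2m)}\le e^{-ck}$, because $m\rho\le n^{-1/4}$ and $m=O(\log n)$. If there is no such difference, the two values of $I^{(\lfloor k/2\rfloor)}$ coincide. Now (11) gives (A2).

*Conditions (A3) and (A4).* With probability at least $1-(m+1)\rho$, none of the times $i-m,\dots,i$ is flagged. By (11) and (A1), the new and old versions of $\psi(t_i,\cdot)$ therefore differ by $O(m\rho)=o(n^{-1/4})$ in $L^1$. This gives (A3), since $|t_i-t_j|\ge1/n$ for $i\neq j$. Truncating the sum of autocovariances at lag $C\log n$ shows that $\Lambda$ changes by $O(m^2\rho)=o(1)$. This gives (A4) and the assertion about $\Sigma_n$.

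*Condition (A1).* We keep the same $f_l$, and it suffices to treat $|x|\le1$. Let $y=Q_l(t_i)+\Delta_l(t_i)+x$. Given $\mathcal F_{i-m-1}$, the innovations at times $i-m,\dots,i$ have $\mathbb P'$-density
$$1+\sum_{j=i-m}^i\eta_j^\top D_j+O(m^2\rho^2).$$
The linear term is $O(m\rho)$. It involves only $m$ earlier innovations, whose joint density is $1+O(m\rho)$. With (11), this yields
$$\mathbb P'(X_i\le y)=\mathbb P(X_i\le y)+\sum_{j=i-m}^i\mathbb E[I^{(m)}D_j^\top]\,\eta_j+O(m^2\rho^2).$$

By (A1), replacing $I^{(m)}$ in the sum by $\alpha_l-\psi_l^{(m)}(t_i,\mathcal F_i)$ costs at most $Cm\rho(|x|+h^s)=O(x^2+m^2\rho^2)$. By (A3) and (4), replacing $\eta_j$ by $\eta_i$ and $D_j$ by $D_j(t_i)$ costs $O(h^sn^{-1/4}\log^Cn)$. By (10), the resulting sum is $-f_l(t_i)\Delta_l(t_i)+O(1/n)$. On the other hand,
$$\mathbb P(X_i\le y)=\alpha_l+f_l(t_i)\{\Delta_l(t_i)+x\}+O(x^2+n^{-1/2}).$$
The terms in $\Delta_l$ cancel, and all the errors are $O(x^2+n^{-1/2})$. ∎

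Now mark the cells independently. A cell is marked with probability
$$\pi=h^{3/4}\quad\text{if }v=1/2,\qquad \pi=1/\lambda\quad\text{if }v=1 .$$
If cell $k$ is marked, its mark is drawn from the uniform distribution $\nu_k$ on its marks. Let $\bar{\mathbb P}$ be the resulting joint law of the configuration and the innovations. Since $e^{\lambda^2/2}=h^{-1+o(1)}$, in both cases
$$h^{-1}\pi e^{-\mu^2/2}=h^{-\gamma v^2/2+o(1)}\to\infty .\tag{12}$$

**Proposition 1.** *Let $B$ be honest at level $1-\beta$. Call $t$ deficient if $v^{2s/(2s+1)}\Omega(t)\not\subset\bar B(t)^\epsilon$, where $\bar B$ is centred at the unperturbed curve $Q$. Let $E$ be the event that the deficient points have measure greater than $\epsilon$. Then $\limsup\bar{\mathbb P}(E)\le\beta$.*

*Proof.* Let $L_k=\int L_\theta\,\nu_k(d\theta)$. Condition on all the innovations and on any randomization used by $B$. The band is then fixed, and the cells remain independent. Cell $k$ has a mark in $d\theta$ with conditional probability
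$$\frac{\pi L_\theta\,\nu_k(d\theta)}{1-\pi+\pi L_k}.\tag{13}$$

Call a point $\tau$ in the core of cell $k$ *typical* if $\pi L_k\le1$ and $L_{(\tau,g)}\ge e^{-\mu^2/2}$ for every $g$ in its family. Under $\bar{\mathbb P}$, the law of the innovations in one cell is within $\pi$ of their law under $\mathbb P$ in total variation. By Markov's inequality and Lemma 6(i), each $\tau$ is typical with probability tending to one, uniformly in $\tau$. So the atypical core points have measure at most $\epsilon/4$, with $\bar{\mathbb P}$-probability tending to one.

If this happens and $E$ occurs, the core points that are both typical and deficient have measure at least $\epsilon/4$. For each such $\tau$, Lemma 5 provides a $g$ with $Q(\tau)+h^sg(0)\notin B(\tau)$. If the mark $(\tau,g)$ is present, the band misses the curve $Q+\Delta$.

By (13), the conditional probabilities that the individual cells carry such a mark sum to at least $ch^{-1}\pi e^{-\mu^2/2}$. By conditional independence, the conditional probability of coverage is at most $\exp(-ch^{-1}\pi e^{-\mu^2/2})$, which tends to zero by (12). Thus
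$$\bar{\mathbb P}(E)\le\bar{\mathbb P}(B\text{ misses }Q+\Delta)+o(1).$$
By Lemma 6(ii) and honesty, the right side is at most $\beta+o(1)$. ∎

**Proof of Theorem 1.** Take $v=1/2$, so that $v^{2s/(2s+1)}=\kappa$. Under $\bar{\mathbb P}$, the innovations have density $\prod_k(1-\pi+\pi L_k)$ with respect to $\mathbb P$. Under $\mathbb P$, the factors are independent with mean one. By Lemma 6(i) and Jensen's inequality, the second moment of the density is at most
$$\exp\big(Ch^{-1}\pi^2e^{\mu^2}\big)=\exp\big(h^{\gamma/4+o(1)}\big)\to1 .$$
So the total variation distance between the two laws tends to zero, and Proposition 1 gives $\limsup\mathbb P(E)\le\beta$. ∎

**Proof of Theorem 2(ii) and Corollary 1.** For a curve $q$, write $g_{q,t}(u)=h^{-s}(q-Q)(t+hu)$. If $q\in\mathcal Q$, then on any fixed interval the quantities $Q^{(s)}(t)+s!\,g_{q,t}[x_0,\dots,x_s]$ are within $o(1)$ of $\Gamma$, uniformly in $q$ and $t\in\mathcal T_n$.

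By (6) and (7), with high probability $T_R(q-Q)\le3$ for all $q\in\mathcal S^\circ$. Lemma 4(i) then bounds $\bar B^\circ(t)$ and $\bar B^*(t)$ uniformly on $\mathcal T_n$. By part (i), both sets contain $0$ with high probability. So it suffices to prove each of the two inclusions that define the Hausdorff distance, either in probability at each fixed $t\in(0,1)$ or outside a set of $t$ of measure $o_{\mathbb P}(1)$. For fixed $t$, Lemma 2(ii) and (iii) give
$$\sup_{|t'-t|\le2Rh}\ \sup_{\varphi\in\Phi_R}|\langle Y-Q,\varphi\rangle_{t'}|=o_{\mathbb P}(1).\tag{14}$$

*The band $B^*$.* Fix $r$. Since $Q\in\mathcal C^s[0,1]$ and the moments of $K$ of orders $1,\dots,s$ vanish, $T_r(\mathcal K_rQ-Q)\to0$. By (8), $T_r(\tilde Q_r-Q)\le C/r$. Hence (3), (6) and (7) show that, with probability tending to one,
$$T_r\big((Y-Q)-2(q-Q)\big)\le1+C/r\qquad\text{for all }q\in\mathcal S^*,$$
where $C$ does not depend on $r$. By (14), all the corresponding $g_{q,t}$ belong to $\mathcal G(r,C/r)$, with $a=Q^{(s)}(t)$, $\Sigma=\Sigma(t)$ and $v=1/2$. Taking $r$ large in Lemma 4(ii) gives
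$$\mathbb P\big(\bar B^*(t)\subset(\kappa\Omega(t))^\epsilon\big)\to1 .$$
The opposite inclusion follows from Theorem 1, since $B^*$ is honest at every level.

*The band $B^\circ$.* By (14), the same argument with $v=1$ gives $\bar B^\circ(t)\subset\Omega(t)^\epsilon$ with probability tending to one.

Conversely, take a function $g$ supplied by Lemma 5 with $v=1$, and let $t$ be interior to its interval. The curve $q=Q+h^sg((\cdot-t)/h)$ lies in $\mathcal Q$. By the Cauchy–Schwarz inequality, $T_R(q-Q)\le(1-\gamma)^{1/2}+o(1)$. Also $\langle q-Q,\varphi\rangle_{t'}=0$ for $\varphi\in\Phi_R$ and $|t'-t|>2Rh$. So (6), (7) and (14) imply that $q\in\mathcal S^\circ$ with probability tending to one. Hence $\Omega(t)\subset\bar B^\circ(t)^\epsilon$ with probability tending to one.

Corollary 1 follows from Theorems 1 and 2 by projecting on $c$, since the sets $\Omega(t)$ are uniformly bounded. ∎

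**Proof of Theorem 3.** Let $q_1,q_2\in\mathcal S^\circ$, and put
$$g(u)=\frac{(q_1-q_2)(t+hu)}{2h^s}.$$
On the event (6), $g\in\mathcal G(R,o(1))$ with $a=0$, $\Sigma=V^2(t)$ and $v=1$. The set $\Omega(0,V^2(t))$ is symmetric. Lemma 4 therefore shows that $h^{-s}\operatorname{diam}B^\circ(t)$ is uniformly bounded, and is at most $\operatorname{diam}\Omega(0,V^2(t))+o(1)$ for each $t$. Since $B^*\subset B^\circ$, part (i) follows by bounded convergence.

For (ii), start from any sequence with limit $V^2$ and subtract $Q(t_i)$ from $X_i$. This gives a regular sequence with curve $0$. Apply Proposition 1 with $v=1$ and a sufficiently small tolerance. With $\bar{\mathbb P}$-probability at least $1-\beta-o(1)$, we have $h^{-s}\operatorname{area}(B)\ge\mathcal A-\epsilon$. For each $n$, some configuration gives this event at least the same probability. By Lemma 6(ii), these configurations form the required sequence. ∎

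**Proof of Corollary 2.** Take $W=n^{-1/2}\dot w$. Then $Y-Q-W=0$ and $\hat T_r=T_r$, so neither Lemma 1 nor a Lipschitz bound on $Q$ is needed. Lemmas 2 and 3 hold with the same proofs, with Gaussian concentration applied to finite families of test functions followed by a passage to the limit.

In place of Lemma 6, use the likelihood ratio
$$L_\theta=\exp\Big(n^{1/2}\int\Delta_\theta\,dw-\frac n2\|\Delta_\theta\|_2^2\Big).$$
It has the required properties, because $n\|\Delta_\theta\|_2^2\le(1-\gamma)v^2\lambda^2$. The remaining arguments are unchanged. ∎
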